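# Exact Conditions for Global Exponential Boundary Stabilization of Classes of 1-D Parabolic PDEs with Separable Nonlocal Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a 1-D semilinear parabolic PDE with constant coefficients and Dirichlet actuation. The nonlinearity is a sum of separable nonlocal terms and a remainder, each with a prescribed linear bound. The small-gain condition of Karafyllis and Krstic is replaced by a test in one real parameter, which holds if and only if every locally Lipschitz nonlinearity with these bounds can be globally exponentially stabilized. The test covers every reaction coefficient and gives the supremum of the guaranteed decay rates. Under Lipschitz bounds, the stabilizer is a continuous, time-invariant, finite-dimensional dynamic feedback. Under growth bounds alone, it is a sampled-data feedback. Both use knowledge of the nonlinearity. When the linear part is exponentially stable, a linear static feedback suffices without that knowledge. We also find the infimum of the achievable ISS gains, for a range of reaction coefficients that includes all non-negative ones.

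**Keywords:** Parabolic PDEs, nonlocal terms, boundary feedback, stabilizability, ISS.

## 1. Introduction

Nonlocal terms limit what a boundary input can do in a parabolic Partial Differential Equation (PDE). Karafyllis and Krstic [1] showed that the gain in the Input-to-State Stability (ISS) estimate cannot be assigned at will. They also constructed a dynamic stabilizer for nonlinearities close to a separable sum $\sum_i\varphi_iK_i(u)$, under a small-gain condition.

Later global designs use control Lyapunov functionals [2,3] or modal decomposition with matrix inequalities [4,5], and they give sufficient conditions. Rapid stabilization of the Allen–Cahn equation, whose nonlinearity is local, is studied in [6]. Controllability with nonlocal terms is known for special classes of integral kernels and can fail for others [7,8,9].

Our aim is to determine exactly which of the classes of nonlinearities in [1] can be stabilized. The answer is condition (H) of Section 3. It is implied by the small-gain condition and can be weaker by an arbitrarily large factor (Proposition 4.3). If (H) fails, some member of the class cannot be stabilized by any control (Theorem 3.2). If (H) holds, we obtain:

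- a continuous, time-invariant, finite-dimensional dynamic stabilizer, for a known nonlinearity whose bounds are Lipschitz bounds (Theorem 4.1(a)),
- a sampled-data stabilizer, for a known locally Lipschitz nonlinearity whose bounds are growth bounds (Theorem 4.1(b)), and
- a linear static stabilizer, for an unknown nonlinearity and an exponentially stable linear part (Theorem 3.3).

In addition, Theorem 3.4 closes the gap between the lower and upper bounds of [1] for the best ISS gain.

Several ingredients have earlier sources. Condition (H) is a structured relative of the Fattorini–Hautus test and of the distance to uncontrollability [10]. The static law of Theorem 3.3 is a boundary version of the $H_\infty$ law of Lidström and Rantzer [11]. Its kernel, and the form of the functional used for Theorem 3.4, appear in [2]. Time-dependent exponential weights are classical in backward uniqueness [12], and the variational treatment of forward-backward equations goes back to [13]. The dynamic design adapts forwarding [14] to a stable manifold and uses the partition-of-unity argument of [15].

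Section 2 describes the problem through an example. Sections 3 and 4 state the results on static and dynamic feedback. The proofs are collected in Section 5, the example is settled in Section 6, and Section 7 concludes.

**Notation.**

* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $L^2=L^2(0,1)$, and $u[t]=u(t,\cdot)$. For functions of $t\in\mathbb R_+$, $\|\cdot\|_r$ is the $L^r$ norm in time and $\|\cdot\|_*=\|\cdot\|_2+\|\cdot\|_\infty$.
* For $p>0$ and $q\in\mathbb R$, put $Lw=-pw''+qw$, $\lambda_j=p\pi^2j^2+q$ and $\phi_j(x)=\sqrt2\sin(j\pi x)$. We write $w_j=\langle w,\phi_j\rangle$.
* $V=H^2(0,1)\cap H_0^1(0,1)$ carries the $H^2$ norm. Put $\beta(z)=-pz'(1)$, $b_j=\beta(\phi_j)=(-1)^{j+1}\sqrt2p\pi j$ and $D=\{\psi\in V:\psi'(1)=0\}$. For $z\in V$ and $w\in H^2(0,1)$ with $w(0)=0$,
$$\langle Lw,z\rangle=\langle w,Lz\rangle-w(1)\beta(z).\tag{1.1}$$
* For $s\in\mathbb R$, $h_s$ is a non-zero solution of $(L+s)h_s=0$, $h_s(0)=0$. If $-s$ is none of the $\lambda_j$, we normalize $h_s(1)=1$. Then $\beta(z)=\langle h_s,(L+s)z\rangle$ on $V$.

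## 2. A Motivating Example

The plant is

$$u_t=pu_{xx}-qu+v,\qquad u(t,0)=0,\qquad u(t,1)=U(t),\tag{2.1}$$

$$v[t]=f(u[t]),\tag{2.2}$$

with $f:L^2\to L^2$ continuous. For locally bounded measurable inputs, a solution of (2.1) is a continuous $L^2$-valued function with $\dot u_j=-\lambda_ju_j+b_jU+v_j$ for all $j$, in integrated form. Equivalently,

$$\tfrac{d}{dt}\langle u,z\rangle=-\langle u,Lz\rangle+\beta(z)U+\langle v,z\rangle\quad\text{for all }z\in V.\tag{2.3}$$

As in [1], a kernel $k\in C^0([0,1])$ *achieves the gain* $\Gamma$ if there are $R,\sigma>0$ such that all classical solutions of (2.1) with $U=\langle k,u\rangle$ satisfy

$$\|u[t]\|\le Re^{-\sigma t}\|u[0]\|+\Gamma\sup_{0\le\tau\le t}\|v[\tau]\|.\tag{2.4}$$

Here "classical" means that also $u\in C^1((0,\infty)\times[0,1])$ and $u[t]\in C^2([0,1])$ for $t>0$.

Theorem 4.1 of [1] concerns nonlinearities with

$$|K_i(u)|\le P_i\|u\|,\qquad\Big\|f(u)-\sum_{i=1}^n\varphi_iK_i(u)\Big\|\le M\|u\|,\tag{2.5}$$

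where the functionals $K_i$ are continuous, $\varphi_i\in C^2([0,1])$ and $\varphi_i(0)=0$. It provides a dynamic stabilizer if, for an achieved gain $\Gamma$ and some $\omega_i>0$,

$$\Gamma\Big(M+\sum_{i=1}^n\omega_i^{-2}P_i\|(\omega_i^2-L)\varphi_i\|\Big)+\sum_{i=1}^n\omega_i^{-2}P_i\|\varphi_i\|<1.\tag{2.6}$$

The example in [1] is the case $q=0$ of

$$p=1,\qquad(f(u))(x)=A\sin(\omega x)\|u\|.\tag{2.7}$$

For $\omega=20$ and $A=500$, the static design of [1] does not apply and a nonlinear dynamic controller is used. Three questions remain. For which $A$ is stabilization possible at all? Is a dynamic controller needed? What happens when $q$ is very negative? Section 6 addresses each of them.

## 3. Fundamental Limits and Static Boundary Feedback Design

Let $N$ be a continuous seminorm on $L^2$, and put $\|N\|=\sup_{\|\psi\|=1}N(\psi)$. We use two classes of continuous maps $f:L^2\to L^2$ with $f(0)=0$:

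- $f\in\mathcal F(N)$ if $|\langle f(u),\psi\rangle|\le N(\psi)\|u\|$ for all $u,\psi$;
- $f\in\mathcal L(N)$ if $|\langle f(u)-f(w),\psi\rangle|\le N(\psi)\|u-w\|$ for all $u,w,\psi$.

A map satisfying (2.5) belongs to $\mathcal F(N)$ with

$$N(\psi)=M\|\psi\|+\sum_{i=1}^nP_i|\langle\varphi_i,\psi\rangle|.\tag{3.1}$$

It belongs to $\mathcal L(N)$ if $P_i$ and $M$ are Lipschitz constants of $K_i$ and of the remainder. Only $\varphi_i\in L^2$ is needed here. Define

$$G(s)=\sup_{\psi\in D\setminus\{0\}}\frac{N(\psi)}{\|(L+s)\psi\|},\qquad\sigma^*=\inf\{\sigma\in\mathbb R:G(-\sigma)\ge1\},\tag{3.2}$$

with $\inf\emptyset=+\infty$. The condition that replaces (2.6) is:

**(H)** *$G(s)<1$ for every real $s\ge0$.*

**Proposition 3.1 (Properties of the Test):** *The function $G$ is continuous, bounded by $\|N\|/(p\pi)$, and non-increasing on $[-\lambda_1,\infty)$. The supremum in (3.2) is attained. If $N=|\langle\varphi,\cdot\rangle|$ and $(L+s)w=\varphi$ with $w(0)=0$, then $G(s)=\min_{c\in\mathbb R}\|w-ch_s\|$.*

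Thus (H) is equivalent to $\sigma^*>0$. For $q\ge-p\pi^2$ it reduces to $G(0)<1$.

**Theorem 3.2 (An Obstruction for Every Control):** *Suppose that $G(s)\ge1$ for some $s\in\mathbb R$. Then there are $\psi\in D\setminus\{0\}$ and $g\in L^2$ such that $f(u)=\|u\|g$ belongs to $\mathcal L(N)$ and, for every control, the solutions of (2.1), (2.2) satisfy*

$$\langle u[t],\psi\rangle\ge e^{st}\langle u[0],\psi\rangle.\tag{3.3}$$

*If $N$ is given by (3.1), then $f$ can be chosen to satisfy (2.5). If $N=|\langle\varphi,\cdot\rangle|$, one can take $g=\varphi$.*

When the linear part is stable, an explicit kernel reaches this limit.

**Theorem 3.3 (Robust Stabilization by Linear Static Feedback):** *Let $q>-p\pi^2$ and $G(0)<1$. For every sufficiently large $\rho$ there are $R,\sigma>0$ with the following property. Every solution of (2.1) on $\mathbb R_+$ with*

$$U(t)=-\rho\int_0^1h_0(x)u(t,x)\,dx,\tag{3.4}$$

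*and with $|\langle v[t],\psi\rangle|\le N(\psi)\|u[t]\|$ for all $t,\psi$, satisfies $\|u[t]\|\le Re^{-\sigma t}\|u[0]\|$. In particular, (3.4) stabilizes every $f\in\mathcal F(N)$.*

**Theorem 3.4 (The Optimal ISS Gain):** *Let $q\ge-\frac58p\pi^2$ and $\Gamma^*=\max_{\psi\in D\setminus\{0\}}\|\psi\|/\|L\psi\|$. Every gain $\Gamma>\Gamma^*$ is achieved by a smooth kernel. Conversely, there is a time-independent $v$ with $\|v\|=1$ for which every solution of (2.1), under any control, satisfies $\limsup_{t\to\infty}\|u[t]\|\ge\Gamma^*$.*

**Remark:** For $q=0$ the maximizer is the first mode of a pinned-clamped beam. Hence $\Gamma^*=1/(p\kappa_1^2)$, where $\kappa_1=3.92660\ldots$ is the first positive root of $\tan\kappa=\tanh\kappa$. This gives $p\pi^2\Gamma^*\approx0.64013$. The numerical bounds in [1] are $0.639003$ and $0.699268$.

## 4. Dynamic Boundary Feedback Design

The main result places no restriction on the number of unstable modes.

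**Theorem 4.1 (Exponential Stabilization under the Exact Condition):** *Let $p>0$ and $q\in\mathbb R$. Suppose that (H) holds, and let $0<\sigma<\sigma^*$.*

**(a)** *There are a smooth kernel $k$, an integer $\nu\ge1$ and constants $a_1,\dots,a_\nu>0$, depending only on $p,q,N,\sigma$, with the following property. For every $f\in\mathcal L(N)$ there are $R>0$ and a continuous map $H:L^2\times\mathbb R^\nu\to\mathbb R^\nu$ of linear growth such that system (2.1), (2.2) with*

$$U(t)=\int_0^1k(x)u(t,x)\,dx+\sum_{l=1}^\nu\xi_l(t),\qquad\dot\xi_l=-a_l\xi_l+H_l(u[t],\xi)\tag{4.1}$$

*has a unique solution on $\mathbb R_+$ for every initial state, and*

$$\|u[t]\|+|\xi(t)|\le Re^{-\sigma t}\big(\|u[0]\|+|\xi(0)|\big).\tag{4.2}$$

**(b)** *For every locally Lipschitz $f\in\mathcal F(N)$ there are $R,T>0$ and a map $\mathcal U:L^2\to L^\infty(0,T)$ such that system (2.1), (2.2) with*

$$U(t)=\mathcal U(u[iT])(t-iT),\qquad t\in[iT,(i+1)T),\quad i=0,1,\dots\tag{4.3}$$

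*has a unique solution on $\mathbb R_+$ for every initial state, and $\|u[t]\|\le Re^{-\sigma t}\|u[0]\|$.*

**Corollary 4.2 (Characterization of the Stabilizable Classes):** *For $N$ given by (3.1), the following are equivalent:*

1. *Condition (H) holds.*
2. *Every $f\in\mathcal L(N)$ admits a global exponential stabilizer (4.1).*
3. *Every locally Lipschitz $f$ satisfying (2.5) admits a global exponential stabilizer (4.3).*
4. *For every such $f$ and every initial state, some control gives $\|u[t]\|\to0$.*

*In that case, $\sigma^*$ is the supremum of the decay rates attainable throughout either class.*

**Proof:** Theorem 4.1 shows that 1 implies the other statements, with any rate below $\sigma^*$. If (H) fails, Theorem 3.2 with $u[0]=\psi$ contradicts 2, 3 and 4. If $\sigma^*<\infty$, then $G(-\sigma^*)\ge1$, and (3.3) excludes all larger rates. ◁

**Proposition 4.3 (Comparison with the Small-Gain Condition):** *Suppose that some kernel achieves the gain $\Gamma$.*

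**(a)** *For $N$ given by (3.1), with $\varphi_i$ as in (2.5), $\sup_{s\ge0}G(s)$ is at most the left side of (2.6).*

**(b)** *If $\lambda_3<0$, then $\Gamma\ge|\lambda_3|/(24p^2\pi^4)$.*

**Remarks: (a)** Condition (2.6) therefore implies (H), and it forces $M\to0$ as $q\to-\infty$. In contrast, $M+\sum_iP_i\|\varphi_i\|<p\pi$ gives (H) with $\sigma^*=+\infty$ for every $q$.

**(b)** The improvement is also unbounded for $p=1$, $q=0$. Take $M=0$, $\varphi_i=\sin(i\pi x)$, $\omega_i=i\pi$ and $c_i=P_i\|\varphi_i\|/\omega_i^2$. Then (2.6) reads $\sum c_i<1$. By (1.1) and Bessel's inequality, $\sum c_i^2<1$ already implies (H).

**(c)** The controller of [1] is given by a formula and allows merely continuous $f$. Theorem 3.3 retains both features. Theorem 4.1 needs Lipschitz regularity, and its maps $H$ and $\mathcal U$ are defined through auxiliary problems.

## 5. Proofs of Main Results

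We write $C$ for constants that may change from line to line. The modal equations, Minkowski's inequality and the bound $\sum_jj^2e^{-cj^2t}\le Ct^{-3/2}$ give, for solutions of (2.1) and $t\le T$,

$$\|u[t]\|\le C_T\Big(\|u[0]\|+\int_0^t\big(\|v[\tau]\|+(t-\tau)^{-3/4}|U(\tau)|\big)d\tau\Big).\tag{5.1}$$

By the contraction principle and the singular Gronwall inequality [17, Lemma 7.1.1], (5.1) yields local existence and uniqueness for locally Lipschitz closed loops. It also excludes blow-up under linear growth.

**Proof of Proposition 3.1:** For $\psi\in D$, integration by parts gives

$$\langle(L+s)\psi,2x\psi'+\psi\rangle=2p\|\psi'\|^2,\qquad\|2x\psi'+\psi\|^2=4\|x\psi'\|^2-\|\psi\|^2.$$

Hence $p\pi\|\psi\|\le p\|\psi'\|\le\|(L+s)\psi\|$. This proves the bound on $G$. It also gives $G(s)\le(1+|s-s'|/(p\pi))G(s')$, which proves continuity. Moreover, locally uniformly in $s$,

$$\|\psi\|_V\le C\|(L+s)\psi\|\quad\text{for }\psi\in D.\tag{5.2}$$

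Since $V$ embeds compactly in $L^2$, the supremum is attained. Monotonicity follows from $\partial_s\|(L+s)\psi\|^2\ge2(\lambda_1+s)\|\psi\|^2$.

Finally, the solution of $(L+s)\psi=g$, $\psi(1)=\psi'(1)=0$ satisfies $\langle g,h_s\rangle=-ph_s'(0)\psi(0)$. Thus $(L+s)D=h_s^\perp$. The last formula follows because $\langle\varphi,\psi\rangle=\langle w,(L+s)\psi\rangle$ on $D$. ◁

**Proof of Theorem 3.2:** Choose $\psi\in D\setminus\{0\}$ with $N(\psi)\ge\|(L+s)\psi\|$. The Hahn–Banach theorem gives $g$ with $|\langle g,\cdot\rangle|\le N$ and $\langle g,\psi\rangle=N(\psi)$. For (3.1), take $g=M\psi/\|\psi\|+\sum_iP_i\operatorname{sgn}(\langle\varphi_i,\psi\rangle)\varphi_i$. For $N=|\langle\varphi,\cdot\rangle|$, take $g=\varphi$ and adjust the sign of $\psi$. By (2.3),

$$\tfrac d{dt}\langle u,\psi\rangle=s\langle u,\psi\rangle-\langle u,(L+s)\psi\rangle+N(\psi)\|u\|\ge s\langle u,\psi\rangle,$$

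and (3.3) follows. ◁

The stabilization results rest on two lemmas. Fix $J=[s_1,\bar s]$ such that $G<1$ on $J$, $\bar s>-\lambda_1$, and $-s_1$ is none of the $\lambda_j$.

**Lemma 5.1:** *For every sufficiently large $\rho$ there is $c>0$ such that, for all $z\in V$ and $s\in J$,*

$$\|(L+s)z\|^2+\rho\beta(z)^2-N(z)\|(L+s)z\|\ge c\|z\|_V^2.\tag{5.3}$$

**Proof:** The function $z-\beta(z)x(1-x)/p$ belongs to $D$. With $\theta=\max_JG<1$, (3.2) and (5.2) give

$$N(z)\le\theta\|(L+s)z\|+c_1|\beta(z)|,\qquad\|z\|_V\le C\big(\|(L+s)z\|+|\beta(z)|\big)\tag{5.4}$$

for some $c_1$. Hence (5.3) holds whenever $4(1-\theta)\rho>c_1^2$. ◁

Fix such $\rho$ and $c$. Put $\varepsilon=\min(c,\rho p^2\pi^2)$ and $k=-\rho h_{s_1}$. Let $m$ be the number of indices with $\lambda_j+s_1<0$. We consider two choices of a function $s(t)$ and a subspace $E\subset L^2$.

- *Case A:* $s(t)=\max(\bar s-\varepsilon t,s_1)$ and $E=\{0\}$.
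- *Case B:* $s(t)\equiv s_1$ and $E$ is spanned by $\phi_j+\alpha_jx^K$, $j\le m$. Here $K$ is a large integer, and the $\alpha_j$ are chosen so that $d(1)=\langle k,d\rangle$ for all $d\in E$.

Write $\gamma_j(t)=\lambda_j+s(t)$. In both cases there is $c_0>0$ with

$$\sum_j\gamma_j(0)\chi_j^2\ge c_0\|\chi\|^2\ \ (\chi\in V\cap E^\perp),\qquad\sum_j\frac{d_j^2}{\gamma_j(0)}\le-c_0\|d\|^2\ \ (d\in E).\tag{5.5}$$

In Case B this holds for large $K$, because the spanning functions tend to $\phi_1,\dots,\phi_m$ in $L^2$.

Given $u_0\in L^2$, $v\in L^2(\mathbb R_+;L^2)$ and $\zeta\in L^2(\mathbb R_+)$, we seek $z\in L^2(\mathbb R_+;V)$ and $d\in E$ such that

$$\begin{gathered}y=(L+s(t))z,\qquad W=\zeta-\rho\beta(z),\\ \dot y_j=-\gamma_jy_j+b_jW+v_j,\qquad y_j(0)=(u_0-d)_j\quad(j\ge1).\end{gathered}\tag{5.6}$$

With $S(t)=\int_0^ts(\tau)d\tau$, the pair $u=e^Sy$, $U=e^SW$ then satisfies the modal equations of (2.1) with distributed input $e^Sv$. In Case A, the kernel $-\rho h_{s(t)}$ moves through $m$ poles. In Case B, $d$ is the correction that puts $u_0$ on a decaying trajectory.

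**Lemma 5.2:** *In both cases (5.6) has a unique solution. Suppose that $v=v^1+v^2$, where $|\langle v^1[t],\psi\rangle|\le N(\psi)\|y[t]\|$ for all $\psi$ and almost all $t$. Then*

$$\|d\|+\|y\|_2+\|W\|_2\le C\big(\|u_0\|+\|v^2\|_2+\|\zeta\|_2\big).\tag{5.7}$$

*If $v^1,v^2,\zeta$ are also bounded, then $y$ is continuous in $L^2$ and (5.7) holds with $\|\cdot\|_*$ in place of $\|\cdot\|_2$. In Case A, for fixed $u_0$ and $\zeta=0$, the map $v\mapsto y|_{[0,T]}$ is compact from the norm $\|\cdot\|_*$ into $C^0([0,T];L^2)$.*

**Proof:** *Existence.* We use Lions' lemma [16, Section III.2]. It states the following. Let a normed space $\Phi$ be continuously embedded in a Hilbert space $X$. Let $\mathfrak b$ be bilinear on $X\times\Phi$, continuous in its first argument, with $\mathfrak b(\chi,\chi)\ge c'\|\chi\|_\Phi^2$ for some $c'>0$. Then every continuous linear functional on $\Phi$ equals $\mathfrak b(z,\cdot)$ for some $z\in X$.

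Take $X=L^2(\mathbb R_+;V)$ and $\Phi=\{\chi\in C_c^1([0,\infty);V):\chi[0]\perp E\}$, with $\|\chi\|_\Phi^2=\|\chi\|_X^2+\|\chi[0]\|^2$. Set

$$\mathfrak b(z,\chi)=\int_0^\infty\big(\langle(L+s)z,(L+s)\chi-\dot\chi\rangle+\rho\beta(z)\beta(\chi)\big)dt.$$

Then

$$\mathfrak b(\chi,\chi)=\tfrac12\sum_j\gamma_j(0)\chi_j(0)^2+\int_0^\infty\big(\|(L+s)\chi\|^2+\rho\beta(\chi)^2+\tfrac12\dot s\|\chi\|^2\big)dt.$$

This is coercive by (5.3), (5.5) and $\dot s\ge-c$. Apply the lemma to $\chi\mapsto\langle u_0,\chi[0]\rangle+\int_0^\infty(\langle v,\chi\rangle+\zeta\beta(\chi))dt$.

Test functions with one mode that vanish at $t=0$ give the differential equations in (5.6). General test functions with finitely many modes then give $\sum_j(y_j(0)-(u_0)_j)\chi_j=0$ for every finite combination $\chi\perp E$ of the $\phi_j$. Since $E$ is finite-dimensional, this is the initial condition for some $d\in E$.

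*Energy estimate.* For any solution, $y_j\in H^1(\mathbb R_+)$. Where $\gamma_j\ne0$, we have $\frac d{dt}(y_j^2/\gamma_j)=2\dot y_jz_j-\dot sz_j^2$.

The function $\gamma_j$ vanishes only in Case A with $j\le m$, at a single time $t_j>0$, near which $\gamma_j=-\varepsilon(t-t_j)$. Since $y_j/\gamma_j$ is square integrable, $y_j(t_j)=0$. Therefore $y_j(t)^2/|t-t_j|\le|\int_{t_j}^t\dot y_j^2|\to0$ as $t\to t_j$, and no boundary term arises there.

Multiply the $j$-th equation by $z_j$, integrate and sum:

$$\int_0^\infty\big(\|y\|^2+\rho\beta(z)^2+\tfrac12\dot s\|z\|^2\big)dt=\sum_j\frac{(u_0-d)_j^2}{2\gamma_j(0)}+\int_0^\infty\big(\langle v,z\rangle+\zeta\beta(z)\big)dt.$$

By (5.3), (5.5) and the bound on $v^1$,

$$\tfrac{c_0}4\|d\|^2+\tfrac c2\|z\|_X^2\le C\|u_0\|^2+C\big(\|v^2\|_2+\|\zeta\|_2\big)\|z\|_X.$$

This proves (5.7) and uniqueness.

*Boundedness.* Put $\mathcal E=\|u_0\|+\|v\|_2+\|\zeta\|_2$. For $j\le m$, the $H^1$ bound gives $|y_j|\le C\mathcal E$. For $j>m$ we have $\gamma_j\ge c_2j^2$ with $c_2>0$, so

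$$|y_j(t)|\le|y_j(0)|+Cj^{-1}\|v_j\|_2+|b_j|\int_0^te^{-c_2j^2(t-\tau)}|W(\tau)|\,d\tau.\tag{5.8}$$

Consequently,

$$\|y[t]\|\le C\mathcal E+C(\Omega*|W|)(t),\qquad\Omega(t)=t^{-3/4}e^{-c_2t/2}.\tag{5.9}$$

Let $g=\|y\|+\|v\|+|\zeta|$, and fix small disjoint intervals $I_j=[t_j-\tau_0,t_j+\tau_0]$. Since $\beta(z)=\sum b_jy_j/\gamma_j$, we have $|W|\le Cg$ outside these intervals. On $I_j$,

$$|W|\le Cg+\frac{C|y_j|}{|t-t_j|},\qquad\Big|\dot y_j-\frac{\alpha y_j}{t-t_j}\Big|\le Cg,\qquad\alpha=\frac{\rho b_j^2}\varepsilon\ge2.$$

Integrating from either end of $I_j$ towards $t_j$ gives, for $0<\tau\le\tau_0$,

$$\frac{|y_j(t_j\pm\tau)|}\tau\le\frac{|y_j(t_j\pm\tau_0)|}{\tau_0}+C\int_1^{\tau_0/\tau}\vartheta^{-\alpha}g(t_j\pm\vartheta\tau)\,d\vartheta.$$

By Minkowski's inequality,

$$\|W\|_r\le C(\mathcal E+\|g\|_r),\qquad2\le r\le\infty.\tag{5.10}$$

Now $\Omega\in L^{6/5}$, and a square integrable function in $L^r+L^\infty$ belongs to $L^r$. Thus (5.9), (5.10) and Young's convolution inequality put $y$ and $W$ successively in $L^3$, $L^6$ and $L^\infty$.

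Split $\Omega$ into a part with small $L^1$ norm and a part in $L^2$. For every $\vartheta>0$ this gives $\|y\|_\infty\le\vartheta\|W\|_\infty+C_\vartheta\mathcal E$. Combine it with (5.10) for $r=\infty$, with $\|v^1\|\le\|N\|\|y\|$ and with (5.7). For small $\vartheta$ we obtain the estimate in $\|\cdot\|_*$.

Finally, each $y_j$ is Lipschitz in time, and (5.8) gives $|y_j|\le|y_j(0)|+Cj^{-1}(\|v\|_2+\|W\|_\infty)$ for $j>m$. Continuity follows from uniform convergence of the series, and compactness from the Arzelà–Ascoli theorem. ◁

**Proof of Theorem 3.3:** Use Case A with $J=\{0\}$, $\zeta=0$ and the input $v1_{[0,T]}$. By (5.1), $y=u$ on $[0,T]$. Lemma 5.2 therefore applies with $v^2=0$. Letting $T\to\infty$ and shifting the initial time gives

$$\int_t^\infty\|u[\tau]\|^2d\tau+\sup_{\tau\ge t}\|u[\tau]\|^2\le C\|u[t]\|^2.$$

Hence $T\|u[t+T]\|^2\le C^2\|u[t]\|^2$ for all $t,T$. Taking $T=4C^2$ proves exponential decay. ◁

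**Proof of Theorem 4.1:** Choose $s_1\in(-\sigma^*,-\sigma)$ different from every $-\lambda_j$, and $\bar s>\max(s_1,-\lambda_1)$.

**Part (b).** Use Case A with $\zeta=0$, and put $F(t,y)=e^{-S(t)}f(e^{S(t)}y)$. For $\hat y\in C^0([0,T];L^2)$, let $\Psi(\hat y)$ be the restriction to $[0,T]$ of the solution $y$ of (5.6) with $v=1_{[0,T]}F(\cdot,\hat y)$. By Lemma 5.2, $\Psi$ is continuous and compact.

Suppose that $\hat y=\tau\Psi(\hat y)$ with $\tau\in[0,1]$. Then $\tau y$ solves (5.6) with data $\tau u_0$, $\tau v$, and Lemma 5.2 applies with $v^2=0$. So $\|\hat y\|_\infty\le C\|u_0\|$, and Schaefer's theorem provides a fixed point of $\Psi$.

For this fixed point, $u=e^Sy$ and $U=e^SW$ solve (2.1), (2.2) on $[0,T]$. Since $S(t)-s_1t$ is bounded, $\|u[t]\|\le Ce^{s_1t}\|u_0\|$ with $C$ independent of $T$ and $u_0$. Choose $T$ with $Ce^{s_1T}\le e^{-\sigma T}$, and let $\mathcal U(u_0)$ be one such control. As $f$ is locally Lipschitz, the plant has no other solution with this control. Iteration proves (b).

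**Part (a).** *Step 1: The nonlinear problem.* Let $F$ be continuous with $F(t,\cdot)\in\mathcal L(N)$. We claim that (5.6), with $v+F(t,y)$ in place of $v$, has a unique solution. We also claim that $(d,y,W)$ is Lipschitz in $(u_0,v,\zeta)$, for both $\|\cdot\|_2$ and $\|\cdot\|_*$, uniformly in $F$.

Uniqueness and the Lipschitz bounds follow from Lemma 5.2 applied to differences. They hold for every $\tau F$, $\tau\in[0,1]$. If the problem is solvable for $\tau F$, treat $(\tau'-\tau)F(t,y)$ as part of $v$. This gives a contraction when $|\tau'-\tau|$ is below a fixed constant. Finitely many steps lead from $\tau=0$ to $\tau=1$, in either norm.

*Step 2: Finitely many exponentials suffice.* Let $F(t,y)=B(t)y$ be linear. In Case B with $u_0=0$ and $v=0$, write $d=\Lambda_B\zeta$. For $\eta\in\mathbb R^\nu$, put $\zeta_\eta(t)=\sum_{l=1}^\nu\eta_le^{-lt}$. We claim that there are $\nu$ and $C$, independent of $B$, such that every $d\in E$ admits $\eta$ with

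$$|\eta|\le C\|d\|,\qquad\|\Lambda_B\zeta_\eta-d\|\le\tfrac14\|d\|.\tag{5.11}$$

Solve Case A with this $F$, with $u_0=-d$ and with zero inputs. Multiply $y,W$ by the bounded factor $e^{S(t)-s_1t}$ to obtain $\tilde y,\tilde W$. These solve Case B with $\zeta=\tilde W-\langle k,\tilde y\rangle$. Hence $\Lambda_B\zeta=d$ and $\|\zeta\|_2\le C\|d\|$.

Let $Q_\nu$ be the orthogonal projection of $L^2(\mathbb R_+)$ onto the orthogonal complement of $e^{-t},\dots,e^{-\nu t}$. By the Weierstrass theorem, $Q_\nu\to0$ strongly. Taking $\zeta_\eta=\zeta-Q_\nu\zeta$, it suffices to show that $\|\Lambda_BQ_\nu\|\to0$ uniformly in $B$.

Let $\|\zeta\|_2\le1$, and repeat the energy computation of Case B with the weight $e^{-\vartheta t}$. The weight adds the term $\frac\vartheta2\langle y,z\rangle$ on the left, which (5.3) absorbs for a small fixed $\vartheta>0$. Thus

$$\tfrac{c_0}2\|\Lambda_B\zeta\|^2\le\int_0^\infty\zeta\,e^{-\vartheta t}\beta(z)\,dt.$$

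As $B$ and $\zeta$ vary, the functions $e^{-\vartheta t}\beta(z)$ form a precompact subset of $L^2(\mathbb R_+)$. Indeed, each $y_j$ is bounded in $H^1(\mathbb R_+)$, and $\|\sum_{j>j_0}b_jy_j/\gamma_j\|_2\le Cj_0^{-1/2}$. For $\zeta=Q_\nu\zeta$, the right side is at most $\|Q_\nu(e^{-\vartheta t}\beta(z))\|_2$, which therefore tends to zero uniformly. This proves (5.11). We fix $\nu$ and set $a_l=l-s_1$.

*Step 3: The defect map.* We smooth $f$ by a standard Gaussian average. Let $Z=\sum_j2^{-j}g_j\phi_j$, with independent standard normal variables $g_j$, and put

$$f_\delta(u)=\mathbb E\big[f(u+\delta Z)-f(\delta Z)\big],\qquad\delta\ge0.$$

Then $f_0=f$, $f_\delta\in\mathcal L(N)$ and $\|f_\delta(u)-f_{\delta'}(u)\|\le C|\delta-\delta'|$. For $\delta>0$, the derivative along $\phi_j$ is $2^j\delta^{-1}\mathbb E[g_jf(u+\delta Z)]$, which is continuous in $(u,\delta)$. By density and the uniform Lipschitz bound, $f_\delta$ has a Gateaux derivative $f'_\delta(u)\in\mathcal L(N)$, strongly continuous in $(u,\delta)$ for $\delta>0$.

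Given $(u_0,\xi,\delta)$, put $\bar\xi_l(t)=e^{-a_lt}\xi_l$ and $\bar\delta(t)=e^{-a_1t}\delta$. Solve Case B with $v=0$, $\zeta=\zeta_\xi$ and

$$F(t,y)=e^{-s_1t}f_{\bar\delta(t)}(e^{s_1t}y).$$

Denote the resulting $d$ by $\mathsf d(u_0,\xi,\delta)$. Replacing $\delta$ by $\delta'$ changes $F$ by at most $Ce^{-t}|\delta-\delta'|$. By Step 1, $\mathsf d$ is globally Lipschitz, with a constant $C_1>0$ for the sum norm.

The function $\bar u=e^{s_1t}y$ solves (2.1) with $v=f_{\bar\delta}(\bar u)$, $U=\langle k,\bar u\rangle+\sum\bar\xi_l$ and $\bar u[0]=u_0-d$. Step 1, together with uniqueness for the time-shifted problem, gives

$$\|\bar u[t]\|\le C_2e^{s_1t}(\|u_0\|+|\xi|),\qquad\mathsf d(\bar u[t]+d,\bar\xi(t),\bar\delta(t))=d.\tag{5.12}$$

For $\delta>0$, let $\tilde u$ be the trajectory obtained with $\tilde\xi$ in place of $\xi$. Subtraction gives

$$\mathsf d(u_0,\tilde\xi,\delta)-\mathsf d(u_0,\xi,\delta)=\Lambda_B\zeta_{\tilde\xi-\xi},\qquad B(t)=\int_0^1f'_{\bar\delta(t)}\big(\bar u[t]+\tau(\tilde u[t]-\bar u[t])\big)d\tau.$$

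For each $t$, $B(t)$ depends strongly continuously on $(u_0,\xi,\tilde\xi,\delta)$. Moreover, if $B_i(t)\to B(t)$ strongly for each $t$, then $\Lambda_{B_i}\zeta\to\Lambda_B\zeta$. This holds because the solution $y$ for $B$ solves the problem for $B_i$ with $v=(B-B_i)y$, and $\|v\|_2\to0$ by dominated convergence.

Hence the partial derivative $\mathsf d_\xi$ exists and is jointly continuous on $\{\delta>0\}$. At each point it has the form $\eta\mapsto\Lambda_B\zeta_\eta$.

*Step 4: The feedback.* By contraction, the equation

$$2C_1\Delta=\|\mathsf d(u,\xi,\Delta)\|$$

defines a Lipschitz function $\Delta(u,\xi)\ge0$ with $\Delta(0,0)=0$. On the open set $\{\Delta>0\}$ consider the inequalities

$$|\eta|<C_3\Delta,\qquad\|\mathsf d_\xi\eta+\mathsf d\|<\tfrac12\|\mathsf d\|,\tag{5.13}$$

with $\mathsf d$ and $\mathsf d_\xi$ evaluated at $(u,\xi,\Delta(u,\xi))$. By (5.11), they are solvable at every point for a fixed $C_3$. They are convex in $\eta$ and open in $(u,\xi)$. A locally Lipschitz partition of unity therefore gives a locally Lipschitz solution $\eta(u,\xi)$ on $\{\Delta>0\}$.

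Set $\eta=0$ where $\Delta=0$, and let $H=\kappa\eta$ with $\kappa>0$ chosen below. Then $H$ is continuous and of linear growth.

*Step 5: Stability.* Take any closed-loop solution and write $\Delta(t)=\Delta(u[t],\xi(t))$. Put $\delta=\Delta(0)$, and let $d,\bar u,\bar\xi,\bar\delta$ correspond to $(u[0],\xi(0),\delta)$. Thus $\|d\|=2C_1\delta$.

Since $d(1)=\langle k,d\rangle$, the function $w=u-\bar u-d$ solves (2.1) with $w[0]=0$ and inputs

$$\langle k,w\rangle+\sum_l(\xi_l-\bar\xi_l),\qquad f(u)-f_{\bar\delta}(\bar u)-Ld.$$

The second input has norm at most $C(\|w\|+\delta)$. By (5.1) and the singular Gronwall inequality,

$$\|w[t]\|\le C_T\Big(t\delta+t^{1/4}\max_{[0,t]}|\xi-\bar\xi|\Big),\qquad t\le T,\tag{5.14}$$

with $C_T$ independent of $\kappa$.

Suppose that $\delta>0$, and let $t\downarrow0$. Then $\xi-\bar\xi=\kappa t\eta+o(t)$ and $\|w[t]\|\le Ct\delta+o(t)$. Using (5.12), the continuity of $\mathsf d_\xi$ and (5.13), we get

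$$\begin{aligned}2C_1\Delta(t)&\le\|\mathsf d(\bar u[t]+d,\xi(t),\bar\delta(t))\|+C_1\|w[t]\|+C_1|\Delta(t)-\bar\delta(t)|\\&\le(1-\tfrac12\kappa t)\,2C_1\delta+C_1C_4t\delta+C_1|\Delta(t)-\delta|+o(t),\end{aligned}$$

with $C_4$ independent of $\kappa$ and of the solution. Choose $\kappa=C_4+3(a_1+1)$. For small $t$ the inequality forces $\Delta(t)<\delta$, and it then reads $\Delta(t)-\delta\le-(a_1+1)t\delta+o(t)$.

By time invariance, the same bound holds at every time where $\Delta>0$. Since $\Delta(t)$ is continuous and non-negative,

$$\Delta(t)\le e^{-(a_1+1)t}\Delta(0),\qquad|\xi(t)-\bar\xi(t)|\le Ce^{-a_1t}\Delta(0).\tag{5.15}$$

The second estimate follows from the first and (4.1). Now (5.12) and (5.14) give

$$\|u[t]\|\le C_2e^{s_1t}(\|u[0]\|+|\xi(0)|)+C_T'\Delta(0),\qquad t\le T.$$

Choose $T$ with $C_2e^{s_1T}<e^{-\sigma T}$, and apply this estimate on successive intervals. Since $\xi$ and $\Delta$ decay at least at the rate $a_1>\sigma$, (4.2) follows.

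It remains to check well-posedness. On $\{\Delta>0\}$ the closed loop is locally Lipschitz and of linear growth. Its solution is unique and continues either forever or until $\Delta=0$. From a point with $\Delta=0$, the pair $(\bar u,\bar\xi)$ is a global solution by (5.12). It is the only one, by (5.14) and (5.15). ◁

**Proof of Proposition 4.3:** Let $k$ achieve $\Gamma$, and let $s\ge0$. Then $h_s(1)\ne\langle k,h_s\rangle$, since otherwise $e^{st}h_s$ would violate (2.4). So, for every continuous $g$, there is $w\in C^2([0,1])$ with

$$(L+s)w=g,\qquad w(0)=0,\qquad w(1)=\langle k,w\rangle.\tag{5.16}$$

Applying (2.4) to $e^{st}w$ and letting $t\to\infty$ gives $\|w\|\le\Gamma\|g\|$.

(a) Take $g=\psi\in D$. Then $\|\psi\|^2=\langle w,(L+s)\psi\rangle$, so $\|\psi\|\le\Gamma\|(L+s)\psi\|$. By (1.1),

$$(\omega_i^2+s)\langle\varphi_i,\psi\rangle=\langle(\omega_i^2-L)\varphi_i,\psi\rangle+\langle\varphi_i,(L+s)\psi\rangle.$$

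Substituting both facts in (3.1) proves (a).

(b) For $j=2,3$, let $w^{(j)}$ solve (5.16) with $s=|\lambda_j|$ and $g=\phi_1$. Formula (1.1) with $z=\phi_j$ gives $w^{(j)}(1)=0$. With $z=\phi_1$ it then gives $\langle w^{(j)},\phi_1\rangle=1/(\lambda_1-\lambda_j)$. Consider the closed-loop solution

$$u[t]=e^{|\lambda_2|(t-T)}w^{(2)}-e^{|\lambda_3|(t-T)}w^{(3)}.$$

It satisfies $\|u[T]\|\ge5/(24p\pi^2)$. On $[0,T]$, its input has norm at most $\sup_{\tau\ge0}5p\pi^2\tau e^{-|\lambda_3|\tau}\le5p\pi^2/|\lambda_3|$. Letting $T\to\infty$ in (2.4) proves (b). ◁

**Proof of Theorem 3.4:** Put $\mu=1/\Gamma^*$. Let $\psi\in D$ satisfy $\|\psi\|=1$ and $\|L\psi\|=\mu$.

*Lower bound.* For $v\equiv\psi$, (2.3) gives $\frac d{dt}\langle u,\psi\rangle\ge1-\mu\|u\|$. If $\limsup\|u[t]\|<1/\mu$, then $\langle u,\psi\rangle\to\infty$, which is a contradiction.

*The kernel.* Put $w=L\psi$. Minimality gives $\langle w,L\chi\rangle=\mu^2\langle\psi,\chi\rangle$ for all $\chi\in D$. Hence $w$ is smooth, $Lw=\mu^2\psi$ and $w(0)=0$. Also $w(1)\ne0$. Otherwise, since the $\lambda_j$ are positive and distinct, we would have $\psi=\pm\phi_j$ for some $j$, contrary to $\psi'(1)=0$. Define

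$$a=\langle w,\psi\rangle\in[\lambda_1,\mu],\qquad b=\mu^2/a,\qquad g=w-b\psi,\qquad h=g/w(1).$$

Then $h(0)=0$, $h(1)=1$ and $h\perp w$. The orthogonal projection $\Pi$ onto $h^\perp$ satisfies $\Pi\psi=w/b$.

**Fact:** *For all $z\in V$, $\ Q(z):=2\langle z,L\Pi z\rangle-b\|\Pi z\|^2-a\|z\|^2\ge0$.*

Indeed, $L\Pi\psi=a\psi$, and (1.1) gives $\langle\psi,L\Pi z\rangle=\langle w,z\rangle=b\langle\Pi\psi,z\rangle$. So $\psi$ lies in the kernel of the symmetric bilinear form of $Q$, and we may assume $z\perp\psi$. Then $\langle g,z\rangle=\langle w,z\rangle$ and $\langle Lg,z\rangle=-b\langle w,z\rangle$. Therefore

$$\langle z,L\Pi z\rangle=\langle z,Lz\rangle+b\frac{\langle w,z\rangle^2}{\|g\|^2}\ge(\lambda_1+\lambda_2-a)\|z\|^2.$$

Here we used Ky Fan's principle: the Rayleigh quotients of two orthogonal non-zero elements of $V$ sum to at least $\lambda_1+\lambda_2$.

It remains to show that $2(\lambda_1+\lambda_2)-3a-\mu^2/a\ge0$. By concavity in $a$, it suffices to check $a=\mu$ and $a=\lambda_1$. Write $\lambda_2=(1+r)\lambda_1$, so that $0<r\le8$ by the assumption on $q$. The two required inequalities are

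$$\mu^2\le(1+r/2)^2\lambda_1^2,\qquad\mu^2\le(1+2r)\lambda_1^2.$$

The test function $2\phi_1+\phi_2\in D$ gives $\mu^2\le(1+2r/5+r^2/5)\lambda_1^2$, which implies both. The Fact is proved.

*The ISS estimate.* Take $k=-\rho h$. For a classical closed-loop solution, put $z=u+\rho\langle h,u\rangle h$ and $Y=\|u\|^2+\rho\langle h,u\rangle^2=\langle z,u\rangle$. For $t>0$ we have $z\in V$ and

$$u=\Pi z+\vartheta(z-\Pi z),\qquad\vartheta=(1+\rho\|h\|^2)^{-1}.$$

Since $\dot Y=-2\langle z,Lu\rangle+2\langle z,v\rangle$, the Fact gives, for large $\rho$,

$$\dot Y+bY\le-(a-C\vartheta)\|z\|^2+2\|z\|\|v\|\le\frac{\|v\|^2}{a-C\vartheta},$$

with $C=b+2\|Lh\|/\|h\|$. Thus $k$ achieves the gain $(b(a-C\vartheta))^{-1/2}$, which tends to $\Gamma^*$ as $\rho\to\infty$. ◁

## 6. Back to the Motivating Example

For any $\varphi\in L^2$, the map $f(u)=\|u\|\varphi$ belongs to $\mathcal L(N)$ with $N=|\langle\varphi,\cdot\rangle|$. It is also the map in Theorem 3.2. Condition (H) is therefore necessary and sufficient for this individual plant.

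By Proposition 3.1, example (2.7) is globally exponentially stabilizable if and only if

$$|A|<A^*:=\inf_{s\ge0}\frac{|\omega^2+q+s|}{\min_{c\in\mathbb R}\|\sin(\omega\,\cdot)-ch_s\|},\tag{6.1}$$

where the quotient is extended by continuity at $s=-q-\omega^2$. For $q=0$ the infimum occurs at $s=0$, where $h_0(x)=x$. Hence

$$A^*=\omega^2\left(\frac12-\frac{\sin2\omega}{4\omega}-\frac{3(\sin\omega-\omega\cos\omega)^2}{\omega^4}\right)^{-1/2}.\tag{6.2}$$

The table compares rounded bounds on $|A|$ for $q=0$.

| $\omega$ | Single-mode static design of [1] | Dynamic design, (6.7) of [1] | Exact limit (6.2) |
|---|---|---|---|
| $1$ | 27.0 | 1.9 | 42.0 |
| $\pi$ | 20.0 | 14.0 | 22.3 |
| $20$ | 20.1 | 571.0 | 571.6 |

For $q=0$, Theorem 3.3 covers the whole range $|A|<A^*$ by linear static feedback. To find $\rho$, put $w=A\omega^{-2}\sin(\omega x)$. By (1.1), inequality (5.4) holds at $s=0$ with $\theta=|A|/A^*$ and $c_1=|3\langle w,h_0\rangle-w(1)|$. For $\omega=20$ and $A=500$ we get $\theta<0.875$ and $c_1<1.21$, so $\rho=3$ is admissible. The example of [1] is thus globally exponentially stabilized by

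$$U(t)=-3\int_0^1x\,u(t,x)\,dx.$$

Finally, let $q<-\max(\omega^2,9\pi^2)$. With $\varphi_1=\sin(\omega x)$, $M=0$ and any $\omega_1$, condition (2.6) requires $\Gamma|A|\|\varphi_1\|<1$. By Proposition 4.3(b), this range shrinks to zero as $q\to-\infty$. In contrast, Theorem 4.1(a) gives every decay rate, for every $q$, whenever $|A|\|\varphi_1\|<\pi$.

## 7. Concluding Remarks

Condition (H) decides whether all locally Lipschitz nonlinearities with the bounds (2.5) can be stabilized, and $\sigma^*$ is the supremum of the rates that can be guaranteed. Under Lipschitz bounds, the whole range is covered by continuous, time-invariant, finite-dimensional controllers.

Three problems are not settled here. The first is whether, for $q\le-p\pi^2$, growth bounds satisfying (H) always allow a continuous feedback. The second is the value of the optimal ISS gain for $q<-\frac58p\pi^2$. The third is to estimate the dimension $\nu$, which our proof obtains by compactness.
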